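# A short proof of the Andreani–Martínez feasibility theorem for problems with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani and Martínez showed that a stationary point of the squared constraint violation of a mathematical program with equilibrium constraints (MPEC) is feasible under three assumptions: the ordinary constraints hold at the point, the lower-level constraints are convex and consistent, and a Hessian-like matrix is positive definite on the null-space of the lower-level equalities. We give a short proof of their theorem, for their whole range of exponents in the complementarity term. The merit function is a sum of four terms. Each is shown to vanish by one directional derivative and is then deleted. The proof introduces no multipliers for the bounds and needs no formula for the gradient of the complementarity term. It also yields the positive semidefinite variant for affine data. Finally, we give a short proof of their theorem that the approximate gradient projection property survives the removal of the bounds on strictly complementary pairs.

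**Keywords.** Equilibrium constraints, merit functions, stationary points, sequential optimality conditions.

**AMS:** 90C33, 90C30

## 1 Introduction

Let $x\in\mathbb R^n$ and $y\in\mathbb R^m$. A pair $(x,y)$ is feasible for the MPEC studied here if it satisfies the *ordinary constraints*

$$h(x,y)=0,\qquad g(x,y)\le 0 \tag{1}$$

and, for some $\lambda$ and $z$, the *equilibrium constraints*

$$F(x,y)+\nabla_y t(x,y)\lambda+\nabla_y s(x,y)z=0, \tag{2}$$

$$t(x,y)=0,\qquad s(x,y)\le 0,\qquad z\ge 0,\qquad z_is_i(x,y)=0,\quad i=1,\dots,q. \tag{3}$$

The vector functions $h,g,F$ are of class $C^1$ and $s,t$ are of class $C^2$, with $F(x,y)\in\mathbb R^m$ and $s(x,y)\in\mathbb R^q$. The gradient of a vector function is its transposed Jacobian.

Many nonlinear programming algorithms can only guarantee that their limit points are stationary for a measure of infeasibility. Andreani and Martínez [4, Theorem 1] gave conditions under which such points satisfy (1)–(3). Their merit function comes from the reformulations in [2, 9]. See [1, 3, 6] for related results. The proof in [4] is the only one we know of the theorem in this generality, and it is our point of comparison.

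That proof writes out the Karush-Kuhn-Tucker (KKT) system of the merit problem, with three vectors of multipliers. It multiplies two blocks of the system together and expands the product, in order to control the residual of (2) and the complementarity term simultaneously. It ends with a partition of the indices and a chain of estimates.

Here the terms of the merit function are removed one at a time. The residual of (2) is treated before complementarity, and a comparison of signs suffices for it. After its removal, $z$ occurs only in the complementarity term, which therefore vanishes by homogeneity. One Newton direction then disposes of the last term. The product identity, the partition and the estimates all become unnecessary.

Three ingredients are borrowed. Testing stationarity in $y$ against the residual of (2) is taken from [4]. Arguments based on two factors that cannot have opposite signs are classical for complementarity merit functions; see Geiger and Kanzow [7] and Facchinei, Fischer, Kanzow and Peng [6]. Using a solution of the linearized constraints as a descent direction is the Gauss-Newton principle; see Burke and Han [5] for systems with inequalities.

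Section 2 proves the feasibility theorem and its affine variant. Section 3 treats the other principal result of [4], which concerns an optimality condition. Section 4 contains conclusions. None of the proofs relies on a result from the references.

## 2 Stationarity and feasibility

Introduce slack variables $v,w$ and write

$$u=F(x,y)+\nabla_y t(x,y)\lambda+\nabla_y s(x,y)z,\qquad b=s(x,y)+w.$$

The merit problem of [4], in the variables $(x,y,v,w,\lambda,z)$, is

$$\text{Minimize } M=A+B+C+D\quad\text{subject to}\quad v\ge0,\ w\ge 0,\ z\ge 0, \tag{4}$$

where, with Euclidean norms,

$$A=\|h\|^2+\|g+v\|^2,\qquad B=\|u\|^2,\qquad C=\Big(\sum_{i=1}^q (w_iz_i)^r\Big)^p,\qquad D=\|t\|^2+\|b\|^2 .$$

The exponents satisfy $p,r\ge1$ and $p+r>2$. Thus $pr>1$, and $M$ is $C^1$ on the feasible set of (4). At a zero of $M$ in that set, (1)–(3) hold.

We use two elementary facts about a KKT point of (4).

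(a) *The derivative of $M$ along any segment that leaves the point and respects the bounds is nonnegative.* In particular, every partial derivative is nonnegative, and it is zero if its variable is free or positive.

(b) *A term that vanishes at the point has zero gradient there, so (a) remains true after the term is deleted from $M$.* This is clear for the sums of squares $A,B,D$. If $C$ vanishes, then at distance $\varepsilon$ from the point every product $w_iz_i$ is $O(\varepsilon)$, so $C=O(\varepsilon^{pr})=o(\varepsilon)$.

The next statement is Theorem 1 of [4]. Positive (semi)definite matrices are not required to be symmetric.

**Theorem 1.** *Suppose that:*

*(i) $(x^*,y^*,v^*,w^*,\lambda^*,z^*)$ is a KKT point of (4);*

*(ii) $H=\nabla_yF(x^*,y^*)+\sum_{i=1}^q z_i^*\nabla^2_{yy}s_i(x^*,y^*)$ is positive definite on the null-space of $\nabla_yt(x^*,y^*)^T$;*

*(iii) $(x^*,y^*)$ satisfies (1);*

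*(iv) $t(x^*,\cdot)$ is affine and every $s_i(x^*,\cdot)$ is convex;*

*(v) $t(x^*,\tilde y)=0$ and $s(x^*,\tilde y)\le0$ for some $\tilde y$;*

*(vi) $p,r\ge1$ and $p+r>2$.*

*Then $M$ vanishes at this KKT point. In particular, $(x^*,y^*)$ is feasible for the MPEC.*

*Proof.* Fix $x=x^*$ and write $\nabla$ for $\nabla_y$. Functions without arguments are evaluated at the KKT point. In each step, the variables not mentioned stay fixed.

*The term $A$.* Move $v$ toward $-g\ge0$. Since $h=0$, the derivative of $M$ is $-2A$. By (a), $A=0$. Delete $A$.

*The term $B$.* Put $d=\nabla s^Tu$, so that

$$\frac{\partial M}{\partial w_i}=2b_i+\frac{\partial C}{\partial w_i},\qquad \frac{\partial M}{\partial z_i}=2d_i+\frac{\partial C}{\partial z_i}. \tag{5}$$

Suppose $b_i>0$. As $C$ is nondecreasing in each variable, the first derivative in (5) is positive, so $w_i^*=0$. But when $w_i=0$ the term $C$ does not depend on $z_i$, so the second derivative in (5) gives $d_i\ge0$. Symmetrically, $d_i>0$ implies $b_i\ge0$. Hence

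$$b_id_i\ge0,\qquad i=1,\dots,q. \tag{6}$$

Stationarity in $\lambda$ says that $\nabla t^Tu=0$. Since $t$ is affine, $\nabla u=H$. Moving $y$ in the direction $-u$ therefore gives

$$-2\langle u,Hu\rangle-2\langle b,d\rangle\ge0. \tag{7}$$

By (6) and (ii), $u=0$. Delete $B$.

*The term $C$.* Now $z$ occurs only in $C$, which is homogeneous of degree $pr$ in $z$. Move $z$ toward $0$. The derivative is $-prC$, so $C=0$. Delete $C$.

*The term $D$.* By (iv) and (v), the vector $\delta=\tilde y-y^*$ satisfies

$$t+\nabla t^T\delta=0,\qquad s+\nabla s^T\delta\le0. \tag{8}$$

Move $y$ toward $y^*+\delta$ and, at the same time, $w$ toward $-(s+\nabla s^T\delta)\ge0$. The derivatives of $t$ and of $b=s+w$ are $-t$ and $-b$, so the derivative of $D$ is $-2D$. Hence $D=0$. □

**Remarks**

(i) The same proof gives a criterion that requires no convexity. Keep hypotheses (i), (iii) and (vi), drop (iv) and (v), and assume (ii) for the full matrix $\nabla u=H+\sum_j\lambda_j^*\nabla^2_{yy}t_j$ in place of $H$. Then *$M$ vanishes at the KKT point if and only if the linear system (8) has a solution $\delta$.* Indeed, the first three steps hold with this matrix, and the fourth uses only (8). Conversely, if $M=0$, then $\delta=0$ solves (8).

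(ii) The inequality $p+r>2$ is used only to delete $C$, and it cannot be omitted. Take $p=r=1$, $F(y)=y$ and $s(y)=(-y,\,y-1)$, with no other constraints. Then

$$M=(y-z_1+z_2)^2+w_1z_1+w_2z_2+(w_1-y)^2+(y-1+w_2)^2 .$$

At $y=1/2$, $z=(3/2,1)$, $w=(0,0)$, all partial derivatives vanish except $\partial M/\partial w_1=1/2$. Hypotheses (i)–(v) hold at this point, but the only feasible value of $y$ is $0$.

For affine data, Theorem 2 of [4] weakens (ii) to semidefiniteness and strengthens (v). It follows from the same two inequalities, (6) and (7).

**Theorem 2.** *Suppose that hypotheses (i), (iii) and (vi) of Theorem 1 hold, together with:*

*(ii′) $\nabla_yF(x^*,y^*)$ is positive semidefinite on the null-space of $\nabla_yt(x^*,y^*)^T$;*

*(iv′) $F(x^*,\cdot)$, $t(x^*,\cdot)$ and $s(x^*,\cdot)$ are affine;*

*(v′) equation (2) holds at some $(x^*,\tilde y,\tilde\lambda,\tilde z)$ with $\tilde z\ge0$, $t(x^*,\tilde y)=0$ and $s(x^*,\tilde y)\le0$.*

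*Then $M$ vanishes at the KKT point, and $(x^*,y^*)$ is feasible for the MPEC.*

*Proof.* Delete $A$ and obtain (6) and (7) as before; no definiteness was used up to that point. Here $H=\nabla F$, so (ii′) forces $b_id_i=0$ for every $i$.

If $w_i^*z_i^*>0$ for some $i$, both derivatives in (5) are zero, while both partial derivatives of $C$ appearing there are positive. Then $b_i<0$ and $d_i<0$, a contradiction. Hence $C=0$, and we delete it.

By (iv′), $B+D$ is the squared norm of an affine function of $(y,\lambda,z,w)$. By (v′), this function vanishes at $(\tilde y,\tilde\lambda,\tilde z,-s(x^*,\tilde y))$, which respects the bounds. The derivative toward that point is $-2(B+D)$, so $B=D=0$. □

## 3 The AGP optimality condition

We recall the approximate gradient projection (AGP) condition of Martínez and Svaiter [8], in the form used in [4]. Consider the minimization of $\Phi(\xi)$ subject to $E(\xi)=0$ and to nonnegativity bounds on some coordinates of $\xi$, where $\Phi$ and $E$ are $C^1$. For a point $\xi$ that satisfies the bounds, let

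$$\Omega(\xi)=\{\eta:\ E'(\xi)(\eta-\xi)=0,\ \eta\text{ satisfies the bounds}\}.$$

A feasible point $\xi^*$ is an *AGP point* if there are points $\xi^k\to\xi^*$, satisfying the bounds, such that

$$P_{\Omega(\xi^k)}\big(\xi^k-\nabla\Phi(\xi^k)\big)-\xi^k\to0, \tag{9}$$

where $P$ denotes orthogonal projection.

With slack variables added and all free variables collected in $x$, the MPEC becomes a problem in $\xi=(x,v,w,z)$ of the form

$$\text{Minimize }\Phi(\xi)\quad\text{subject to}\quad G(\xi)=0,\quad w_iz_i=0\ \ (i=1,\dots,q),\quad v,w,z\ge0. \tag{10}$$

The next statement is Theorem 4 of [4]. The proof given there removes the bounds one by one, using two cases and a passage to subsequences. Solving the linearized complementarity equation for $w_i$ shows directly that all these bounds are redundant in a ball of fixed radius.

**Theorem 3.** *Let $\xi^*$ be an AGP point of (10), and let $I$ be a set of indices with $w_i^*+z_i^*>0$ for all $i\in I$. Then $\xi^*$ is an AGP point of the problem obtained from (10) by removing the bounds $w_i\ge0$, $z_i\ge0$ for $i\in I$.*

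*Proof.* Take $\xi^k$ as in (9), and let $\Omega_k\subset\Omega_k'$ be the sets $\Omega(\xi^k)$ of the original and the relaxed problem. After exchanging the names $w_i$ and $z_i$ where needed, there is $\varepsilon>0$ such that $z_i^k\ge\varepsilon$ for all $i\in I$ and all large $k$.

For such $k$, let $\xi\in\Omega_k'$ with $\|\xi-\xi^k\|<\varepsilon$, and let $i\in I$. Then $0<z_i<2z_i^k$, and the equation $z_i^k(w_i-w_i^k)+w_i^k(z_i-z_i^k)=0$ gives

$$w_i=w_i^k\,\big(2-z_i/z_i^k\big)\ge0 .$$

Thus $\Omega_k$ and $\Omega_k'$ coincide in the open ball of radius $\varepsilon$ about $\xi^k$.

For large $k$, the projection in (9) lies in this ball. It is therefore a local minimizer over $\Omega_k'$ of the distance to $\xi^k-\nabla\Phi(\xi^k)$, and by convexity a global one. The projections onto $\Omega_k$ and $\Omega_k'$ are then equal, so (9) holds for the relaxed problem. □

## 4 Conclusions

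The feasibility theorem of Andreani and Martínez reduces to one comparison of signs and four directional derivatives. In this form each hypothesis has a visible task. Feasibility of the ordinary constraints removes $A$, positive definiteness removes $B$, the condition on the exponents allows $C$ to be deleted, and consistency of the lower-level constraints removes $D$. Convexity of the lower-level inequalities serves only to pass that consistency on to the linearization (8).

The AGP theorem has an equally short explanation. Near a strictly complementary pair, the linearized complementarity equation already enforces both bounds.

## References

[1] R. Andreani and A. Friedlander [2002], Bound constrained smooth optimization for solving variational inequalities and related problems, *Annals of Operations Research* 116, pp. 179-198.

[2] R. Andreani, A. Friedlander and J. M. Martínez [1997], On the solution of finite-dimensional variational inequalities using smooth optimization with simple bounds, *Journal of Optimization Theory and Applications* 94, pp. 635-657.

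[3] R. Andreani, J. J. Júdice, J. M. Martínez and J. Patrício [2011], On the natural merit function for solving complementarity problems, *Mathematical Programming* 130, pp. 211-223.

[4] R. Andreani and J. M. Martínez [2001], On the solution of mathematical programming problems with equilibrium constraints, *Mathematical Methods of Operations Research* 54, pp. 345-358. Theorem numbers refer to the version updated on August 16, 2008.

[5] J. V. Burke and S.-P. Han [1986], A Gauss-Newton approach to solving generalized inequalities, *Mathematics of Operations Research* 11, pp. 632-643.

[6] F. Facchinei, A. Fischer, C. Kanzow and J.-M. Peng [1999], A simply constrained optimization reformulation of KKT systems arising from variational inequalities, *Applied Mathematics and Optimization* 40, pp. 19-37.

[7] C. Geiger and C. Kanzow [1996], On the resolution of monotone complementarity problems, *Computational Optimization and Applications* 5, pp. 155-173.

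[8] J. M. Martínez and B. F. Svaiter [2003], A practical optimality condition without constraint qualifications for nonlinear programming, *Journal of Optimization Theory and Applications* 118, pp. 117-133.

[9] J. J. Moré [1996], Global methods for nonlinear complementarity problems, *Mathematics of Operations Research* 21, pp. 589-614.
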